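# On the admissible number of cells in symmetric partition tests of homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau and Györfi showed that the $L_1$ distance between two empirical measures on a partition with $m_n$ shrinking cells gives a distribution-free strongly consistent test of homogeneity if $\ln n\ll m_n\ll n$. We determine how far this range extends for symmetric tests, which use the cell counts but not the labels or positions of the cells. After a data-dependent centering, the $L_1$ statistic is strongly consistent for all shrinking partitions if $\sum_n\exp(-cn^3/m_n^2)<\infty$ for every $c>0$. When this condition fails, we construct partitions and three fixed densities on which no symmetric test is strongly consistent. For dyadic partitions of the unit cube, we give necessary and sufficient conditions for the existence of consistent and of strongly consistent symmetric tests. There the critical number of cells for strong consistency is of order $n^{3/2}/\sqrt{\ln\ln n}$ for arbitrary distributions and $n^2/\ln\ln n$ for square integrable densities. For densities in $L_p$, $1<p<2$, it is $n^{(4-p)/(3-p)}$, with no logarithmic correction.

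*AMS Classification:* 62G10, 62G20, 60F15.

*Key words and phrases:* homogeneity testing, partitions, strong consistency, lower bounds, sparse tables, coupling.

## 1 Introduction

Let $X_1,X_2,\ldots$ and $X_1',X_2',\ldots$ be independent i.i.d. sequences in $\mathbb R^d$ with unknown laws $\mu$ and $\mu'$. After $n$ terms of each sequence, a test decides whether
$$\mathcal H_0:\mu=\mu'$$
holds. It is *consistent* on a class of distributions if its error probability tends to zero for all $\mu,\mu'$ in the class. It is *strongly consistent* if, for all such $\mu,\mu'$, it makes a.s. only finitely many errors.

Let $\mathcal P_n=\{A_{nj}\}$ be a partition with at most $m_n$ cells, and let $U_{nj}$ and $U'_{nj}$ count the observations of the two samples in $A_{nj}$. We call the partitions *shrinking* if, for every ball, the largest diameter of a cell meeting the ball tends to zero. In this case (see [2], formula (12)),
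$$\Delta_n=\sum_j|\mu(A_{nj})-\mu'(A_{nj})|\to2\sup_B|\mu(B)-\mu'(B)|.\tag{1}$$
Biau and Györfi [2] studied the statistic
$$T_n=\frac1n\sum_j|U_{nj}-U'_{nj}|.$$
They proved that, for shrinking partitions and $c_1>2\sqrt{\ln2}$, rejecting when $T_n>c_1\sqrt{m_n/n}$ is strongly consistent for all distributions, provided that
$$m_n/n\to0\qquad\text{and}\qquad m_n/\ln n\to\infty.\tag{2}$$

We ask how much (2) can be weakened by changing the threshold or the statistic. Some restriction is needed, since a test that knows where the cells lie can merge them. We call a nonrandomized test *symmetric* if its decision at time $n$ is a function of the pairs $(U_{nj},U'_{nj})$ that is invariant under permutations of $j$. The function may depend on $n$ and on the sequence of partitions. This covers $T_n$ and the chi-square, likelihood ratio and other divergence statistics, with deterministic or exact permutation critical values.

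The closest results concern distributions on $m$ symbols that may change with $n$. By the work of Batu, Fortnow, Rubinfeld, Smith and White [1], Valiant [10], and Chan, Diakonikolas, Valiant and Valiant [3], detecting a fixed $L_1$ distance takes of the order of $m^{2/3}$ observations in the worst case. Diakonikolas, Gouleakis, Kane, Peebles and Price [5] showed that for error probability $\beta$ the order is $m^{2/3}\ln^{1/3}(1/\beta)+\ln(1/\beta)$. A boundary at $m\asymp n^2$ was found by Paninski [9] for testing uniformity, and by Kelly, Wagner, Tularak and Viswanath [6] for classifying sources whose probabilities are all of the same order.

These minimax lower bounds do not decide our question, for two reasons. Here the same distributions must cause errors at infinitely many sample sizes. Moreover, decisions at different times use the same data, so a test with nonsummable error probabilities may still be strongly consistent. We shall see that both points affect the answer.

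Our tests start from a centered version of $T_n$. Let $\alpha(r)$ be the expected absolute value of a sum of $r$ independent fair signs, and put
$$Z_n=nT_n-\sum_j\alpha(U_{nj}+U'_{nj}).$$

Section 2 gives the exact replacement for (2) when the partitions are arbitrary. Section 3 treats dyadic partitions, for which the answer depends on the integrability of the densities. Two technical lemmas are proved at the end of that section.

## 2 Arbitrary partitions

The result of Biau and Györfi involves the shrinking partitions only through $m_n$. The following theorem gives the weakest possible condition of this kind.

**Theorem 1** *Let $m_n\to\infty$, and consider the condition*
$$\sum_{n}\exp\left(-c\,n^3/m_n^2\right)<\infty\quad\text{for every }c>0.\tag{3}$$

*(i) If (3) holds, there are thresholds $t_n$ such that, for all shrinking partitions with at most $m_n$ cells, the test rejecting $\mathcal H_0$ when $Z_n>t_n$ is strongly consistent for all distributions.*

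*(ii) If (3) fails, there are shrinking partitions with at most $m_n$ cells, and distributions $\mu_0$ and $\mu_1\ne\mu_1'$ with piecewise constant densities, such that every symmetric test makes a.s. infinitely many errors under at least one of the pairs $(\mu_0,\mu_0)$ and $(\mu_1,\mu_1')$.*

Condition (3) holds if $m_n=o(n^{3/2}/\sqrt{\ln n})$, and fails if $m_n$ is at least a positive multiple of $n^{3/2}/\sqrt{\ln n}$ for all large $n$. Part (i) adapts the argument of [5], where the $L_1$ statistic is centered by splitting the samples. The main content of the theorem is part (ii).

All our lower bounds come from one construction. Interleave the binary expansions of the coordinates of a point of $Q=[0,1)^d$ into a single sequence of digits. For a binary word $\omega$, the *box* $[\omega]$ is the set of points whose digits begin with $\omega$, and $\lambda_\omega$ is the uniform law on it. Let $\mathcal D_\ell$ be the partition of $Q$ into the $2^\ell$ boxes given by words of length $\ell$. For a probability measure $\rho$ on $[0]$ and $0<\varepsilon\le1/2$, set
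$$\mu_0=(1-\varepsilon)\rho+\varepsilon\lambda_1,\qquad\mu_1=(1-\varepsilon)\rho+\varepsilon\lambda_{10},\qquad\mu_1'=(1-\varepsilon)\rho+\varepsilon\lambda_{11}.$$
The idea of hiding a difference on light cells behind a common part on heavy cells comes from [1] and [10]. To obtain almost sure statements, we use a fresh digit of the common part at each sample size considered.

Let $\mathcal N$ be an infinite set of sample sizes, and let $(e_n)_{n\in\mathcal N}$ be strictly increasing integers. Assume the following for $n\in\mathcal N$.

(A) Both $[0]$ and $[1]$ are unions of cells of $\mathcal P_n$. The cells in $[0]$ are unions of boxes of $\mathcal D_{e_n}$. The cells in $[1]$ are $L_n\ge2$ boxes of equal volume.

(B) There are $H_n$ disjoint sets $B\subset[0]$ of equal $\rho$-measure, each a union of boxes of $\mathcal D_{e_n-1}$. Digit $e_n$ splits each $B$ into two cells of $\mathcal P_n$, and $\rho([\omega0])=\rho([\omega1])$ for every box $[\omega]\subset B$ of $\mathcal D_{e_n-1}$.

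Define
$$\theta_n=n(1-\varepsilon)\rho(B),\qquad g_n=H_n\theta_n^2,\qquad a_n=\varepsilon^2n^2/L_n.$$

**Proposition 1** *There are universal constants $\kappa,K>0$ with the following property. Assume (A) and (B). Suppose that, along $\mathcal N$, we have $g_n\to\infty$, eventually $\theta_n\le4$ and $a_n\le\kappa g_n$, and either*
$$\theta_n\ge1/2\ \text{ and }\ n^4/L_n^3\to0,\qquad\text{or}\qquad n^3/L_n^2\to0.\tag{4}$$
*Put $x_n=\exp(-Ka_n^2/g_n)$. Then, for every symmetric test and all large $n\in\mathcal N$, the error probabilities under $(\mu_0,\mu_0)$ and $(\mu_1,\mu_1')$ add up to at least $\kappa x_n$. If $\sum_{n\in\mathcal N}x_n=\infty$, the test makes a.s. infinitely many errors under at least one of these pairs.*

**Proof.** We realize the null experiment ($h=0$) and the alternative experiment ($h=1$) on one probability space. To each observation attach, independently, a coin with success probability $\varepsilon$ and three points: a point $Y$ of law $\rho$, a point of law $\lambda_1$, and a point of law $\lambda_{10}$ (first sample) or $\lambda_{11}$ (second sample). On failure, the observation equals $Y$ in both experiments. On success, it equals the second point in experiment 0 and the third in experiment 1.

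Fix $n\in\mathcal N$. The *type* of a set is the pair $\tau=(\tau_1,\tau_2)$ of its counts in the two samples of size $n$, and $|\tau|=\tau_1+\tau_2$. Write $\langle\tau\rangle$ for the unit mass at $\tau$. A symmetric decision is a function of the *fingerprint*, which is the sum of $\langle\tau\rangle$ over the types of the nonempty cells.

In each set $B$ containing two or three observations, mark the earliest observation of the first sample if there is one, and otherwise the earliest of the second. Accordingly, let $\tau^\circ=(1,0)$ if $\tau_1\ge1$ and $\tau^\circ=(0,1)$ otherwise. Call such a set *ready* if its unmarked observations lie in a single cell. Let $G_\tau$ be the number of ready sets of type $\tau$, and $R_\tau$ the number of those in which the marked observation lies in the same cell as the others.

Let $\mathcal F_n$ be generated by all the coins, all the points in $[1]$, the first $e_n-1$ digits of all the $Y$'s, and digit $e_n$ of all the $Y$'s except the marked observations of ready sets. Marking and readiness do not depend on the withheld digits. Thus, by (B), given $\mathcal F_n$ the $R_\tau$ are independent Binomial$(G_\tau,1/2)$ variables. Since $e_n$ is strictly increasing, $(\mathcal F_n)_{n\in\mathcal N}$ is a filtration, and both decisions at time $n$ are measurable with respect to its next member.

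Take $r=3$ in the first case of (4) and $r=2$ in the second. With $\beta=\theta_n/n$, for $2\le|\tau|\le r$ and large $n$,
$$\mathbf E G_\tau=H_n\binom n{\tau_1}\binom n{\tau_2}\beta^{|\tau|}(1-\beta)^{2n-|\tau|}\,2^{2-|\tau|}\ge2c_0g_n,$$
where $c_0>0$ is universal. Because $1-2\beta\le(1-\beta)^2$, the probability that two given sets are both ready of type $\tau$ is at most $(1-\beta)^{-2|\tau|}$ times the product of their probabilities. Hence $\mathbf{Var}\,G_\tau\le\mathbf EG_\tau+o((\mathbf EG_\tau)^2)$, and $G_\tau\ge c_0g_n$ with probability tending to one.

In either experiment, the expected number of cells in $[1]$ with at least $i$ observations is at most
$$L_n\binom{2n}{i}\left(\frac{2\varepsilon}{L_n}\right)^i\le\frac{(4\varepsilon n)^i}{i!\,L_n^{i-1}}.$$
This bound equals $8a_n$ for $i=2$ and tends to zero for $i=r+1$. Let $\Gamma_n\in\mathcal F_n$ be the event on which:

- $G_\tau\ge c_0g_n$ whenever $2\le|\tau|\le r$;
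- in both experiments, no cell in $[1]$ has more than $r$ observations, and at most $128a_n$ of these cells have more than one.

By Markov's inequality, $\mathbf P\{\Gamma_n\}\ge7/8-o(1)\ge1/2$ for large $n$.

Now put $z_\tau=\langle\tau\rangle-\langle\tau-\tau^\circ\rangle-\langle\tau^\circ\rangle$. When the marked observation of a ready set of type $\tau$ joins the others, the fingerprint changes by $z_\tau$. Collisions in $[1]$ act in the same directions. Indeed, compared with isolated observations, a cell of type $\tau$ adds $z_\tau$ if $|\tau|=2$, and $z_\tau+z_{\tau-\tau^\circ}$ if $|\tau|=3$. Therefore, on $\Gamma_n$, the fingerprint of experiment $h$ is
$$F^*+\sum_{2\le|\tau|\le3}(R_\tau+d^h_\tau)z_\tau.\tag{5}$$
Here $F^*$ and the integers $d_\tau^h$ are $\mathcal F_n$-measurable, $F^*$ does not depend on $h$, $0\le d_\tau^h\le128a_n$, and $d^h_\tau=0$ if $|\tau|>r$.

If $b$ is the mass function of $R\sim$ Binomial$(G,1/2)$ and $0\le D\le G/4$ is an integer, then
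$$\sum_i\min\{b(i),b(i+D)\}\ge\mathbf P\{R\ge G/2+D\}\ge c\,e^{-CD^2/G}.$$
The last inequality is the usual binomial lower bound given by Stirling's formula, with universal $c,C>0$. If $\kappa\le c_0/512$, it applies on $\Gamma_n$ with $G=G_\tau$ and $D=|d^0_\tau-d^1_\tau|$, for $|\tau|\le r$.

Let $E_n^h$ be the event of an error at time $n$ in experiment $h$. By (5), given $\mathcal F_n$ and on $\Gamma_n$, the two decisions are the same function of the vectors $(R_\tau+d_\tau^h)_\tau$. The conditional error probabilities thus add up to at least the sum of the pointwise minimum of the mass functions of these vectors. That sum is at least the product of the seven corresponding one-dimensional sums. Consequently, for suitable universal $\kappa$ and $K$,
$$\mathbf P\{E_n^0\mid\mathcal F_n\}+\mathbf P\{E_n^1\mid\mathcal F_n\}\ge2\kappa x_n\mathbf 1_{\Gamma_n}.\tag{6}$$
Taking expectations proves the first assertion.

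Suppose that $\sum x_n=\infty$, all sums being over $\mathcal N$. The ratios $\sum_{n\le t}x_n\mathbf 1_{\Gamma_n}/\sum_{n\le t}x_n$ lie in $[0,1]$, and their means have lower limit at least $1/2$. So $\sum x_n\mathbf 1_{\Gamma_n}=\infty$ with positive probability. By (6) and Lévy's conditional Borel–Cantelli lemma ([11], Theorem 12.15), $E_n^0\cup E_n^1$ occurs infinitely often with positive probability. Thus one of the experiments has infinitely many errors with positive probability. This event is invariant under finite permutations of the pairs $(X_i,X_i')$, so by the Hewitt–Savage law it has probability one. ■

**Proof of Theorem 1.** (i) Put $r_n=n^3/(m_n+2n)^2$. Since $r_n\ge\min\{n^3/(4m_n^2),n/16\}$, we have $\sum e^{-cr_n}<\infty$ for every $c>0$. There is then a positive sequence $\eta_n\to0$ with
$$\sum_n\exp(-c\eta_n^2r_n)<\infty\quad\text{for every }c>0.\tag{7}$$
Indeed, choose $n_1<n_2<\cdots$ with $\sum_{n\ge n_i}\exp(-r_n/i^2)\le2^{-i}$, and let $\eta_n^2=1/i$ for $n_i\le n<n_{i+1}$.

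Take $t_n=\eta_n\sqrt{nr_n}$, so that $t_n/\sqrt n\to\infty$. Under $\mathcal H_0$, Lemma 1(b) gives $\mathbf EZ_n\le t_n/2$ for large $n$. If $\mu\ne\mu'$, then (1) and Lemma 1(c) give
$$\mathbf EZ_n\ge\tfrac12\Delta_n^2\sqrt{nr_n}-4\sqrt n\ge2t_n$$
for large $n$. In both cases, by Lemma 1(a), the error probability is eventually at most $\exp(-\eta_n^2r_n/64)$, which is summable.

(ii) Let the series in (3) diverge for a given $c$. It still diverges on
$$\mathcal N=\{n\ge n_0:\ cn^3/m_n^2\le2\ln n\},$$
where $n_0$ is large. For $n\in\mathcal N$, choose powers of two $H_n\in(n/2,n]$ and $L_n\in(m_n/8,m_n/4]$. Cut $[1]$ into $L_n$ equal boxes. Cut $[0]$ into $H_n$ equal boxes $B$, and split each of them into two cells according to digit $e_n=n+2$. This uses at most $m_n/2$ cells. Since $m_n\to\infty$, we can complete these partitions outside $Q$, and define those for $n\notin\mathcal N$, so that the sequence is shrinking.

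Take $\rho=\lambda_0$. Then $1/2\le\theta_n\le2$, $g_n\ge n/4$, $a_n=O(\sqrt{n\ln n})$ and $n^4/L_n^3\to0$. Moreover,
$$a_n^2/g_n\le256\,\varepsilon^4n^3/m_n^2.$$
Choose $\varepsilon$ with $256K\varepsilon^4\le c$ and apply Proposition 1. ■

**Remark 1.** The centering is needed. Suppose that $Q$ is cut into $m_n$ equal boxes and that $m_n\ge cn$ along a subsequence. Under the uniform null, $nT_n$ is at least the number of cells with exactly one observation. So there is a $c'>0$ such that $T_n>c'$ with probability tending to one along the subsequence. A consistent deterministic threshold must eventually exceed $c'$ there. It then misses alternatives supported on two points and at $L_1$ distance less than $c'$. ■

## 3 Dyadic partitions

The cells in Theorem 1(ii) were designed to change at every sample size in $\mathcal N$. We now assume that the observations lie in $Q$ and take the ordinary dyadic partitions
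$$\mathcal P_n=\mathcal D_{\ell_n},\qquad m_n=2^{\ell_n}\to\infty.$$
No monotonicity of $\ell_n$ is required. Let $\mathcal M$ be the class of all distributions on $Q$, and $\mathcal M_p$ the class of those with a density in $L_p$. Put $q=1$ for $\mathcal M$ and $q=\min(p,2)$ for $\mathcal M_p$, and define
$$I_k=\{n:2^k\le n<2^{k+1}\},\qquad M_k=2^{\ell(k)}=\max_{n\in I_k}m_n,\qquad s_k=\frac{2^{(4-q)k}}{M_k^{3-q}}.$$

**Theorem 2** *For the partitions $\mathcal D_{\ell_n}$, a symmetric test that is consistent, respectively strongly consistent, on a class below exists if and only if the corresponding condition holds.*

| Class | Consistency | Strong consistency |
|---|---|---|
| $\mathcal M$ | $s_k\to\infty$ | $\sum_ke^{-cs_k}<\infty$ for every $c>0$ |
| $\mathcal M_1$ | $\inf_ks_k>0$ | $\sum_ke^{-cs_k}<\infty$ for some $c>0$ |
| $\mathcal M_p$, $1<p<2$ | $\inf_ks_k>0$ | $\inf_ks_k>0$ |
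| $\mathcal M_p$, $2\le p\le\infty$ | $s_k\to\infty$ | $\sum_ke^{-cs_k}<\infty$ for every $c>0$ |

The series have the form of Prokhorov's criterion for the strong law of large numbers. The quantity $s_k$ is a squared signal-to-noise ratio. On a sparse table the signal is of order $n^2/m_n$, and the squared noise is of order at most $n^qm_n^{1-q}$. For $1<p<2$, a fixed density cannot come near this worst noise at many scales, which is why strong consistency then costs nothing extra.

**Proof of necessity.** Choose $n(k)\in I_k$ with $m_{n(k)}=M_k$, and put $u_k=4^k/M_k$.

If both densities are bounded by 2 and $m_n\ge4n$, all $2n$ observations lie in distinct cells with probability at least $(1-4n/m_n)^{2n}$. On that event the fingerprint is the same under $(\lambda_0,\lambda_0)$ and $(\lambda_0,\lambda_1)$. So consistency on any of the classes requires $u_k\to\infty$, which we assume from now on. This settles consistency for $p\ge2$, where $s_k=u_k$.

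We shall apply Proposition 1 along subsets of $\{n(k)\}$, with $e_{n(k)}=\ell(k)$ and $L_{n(k)}=M_k/2$. Dropping the index $n(k)$, we have $a\le8\varepsilon^2u_k$.

Call $k$ a *record* if $\ell(k)-k\ge\ell(i)-i$ for all $i<k$. Let $\mathcal K$ be the set of records $k\ge k_0$ with $s_k\le k$, where $k_0$ is large. Thus
$$\ell(k')-\ell(k)\ge k'-k\quad\text{for }k<k'\text{ in }\mathcal K.\tag{8}$$
If $i$ is the last record not exceeding $k$, then
$$s_k=2^{k-(3-q)(\ell(k)-k)}\ge2^{k-i}s_i.$$
It follows that if $s_k\not\to\infty$, then $s_k$ is bounded on an infinite subset of $\mathcal K$. Furthermore, for each $c>0$,
$$\sum_ke^{-cs_k}=\infty\quad\text{implies}\quad\sum_{k\in\mathcal K}e^{-cs_k}=\infty.\tag{9}$$
This is clear if $s_k\not\to\infty$. Otherwise $\sum_{t\ge0}\exp(-c2^ts_i)\le C\exp(-cs_i)$ uniformly in $i$, and the terms with $s_k>k$ have a finite sum.

*The classes $\mathcal M_p$, $p\ge2$.* Suppose that the series diverges for some $c$. Take $\rho=\lambda_0$. For $k\in\mathcal K$, let the sets $B$ be the $M_k/4$ boxes of $\mathcal D_{\ell(k)-1}$ in $[0]$. Since $M_k\ge4^k/k$, we have $\theta\to0$ and $n^3/L^2\to0$. Also $g\ge s_k\to\infty$, $a\le8\varepsilon^2g$ and $a^2/g\le64\varepsilon^4s_k$. For small $\varepsilon$, Proposition 1 and (9) exclude strong consistency.

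*The class $\mathcal M$.* If either condition in the first row fails, $\mathcal K$ is infinite. For $q=1$ and $k\in\mathcal K$,
$$M_k\ge2^{3k/2}/\sqrt k,\qquad u_k^2=2^ks_k\le k2^k.\tag{10}$$
In particular $\ell(k)\ge k+1$ and $n^4/L^3\to0$. By (8), there is a set $J\subset\{2,3,\ldots\}$ such that
$$\ell(k)\in J\quad\text{and}\quad|J\cap[1,\ell(k)]|=k\qquad(k\in\mathcal K).$$
Let $\rho$ be the law under which the digits with positions in $J$ are independent and fair, and the others vanish. The sets $B$ are the $2^{k-1}$ boxes of $\mathcal D_{\ell(k)-1}$ of positive measure. Then $1\le\theta\le4$, $g\ge2^{k-1}$, $a=o(g)$ and $a^2/g\le128\varepsilon^4s_k$. If $s_k\not\to\infty$, the first assertion of Proposition 1 excludes consistency. If the series diverges for some $c$, the second assertion, with $\varepsilon$ small, excludes strong consistency.

In the two remaining cases we take $\varepsilon=1/2$. We place components for different sample sizes on disjoint boxes, a device familiar from results on arbitrarily slow convergence (Devroye [4]).

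*Strong consistency on $\mathcal M_1$.* Suppose that the series diverges for every $c$. By (9), there are successive finite subsets $\mathcal K_1<\mathcal K_2<\cdots$ of $\mathcal K$ with $\min\mathcal K_j\ge4j$ and
$$\sum_{k\in\mathcal K_j}\exp(-K2^{j+3}s_k)\ge1.$$
By (8) and (10), we can choose $J_j\subset\{j+2,j+3,\ldots\}$, containing all large integers, such that $\ell(k)\in J_j$ and $|J_j\cap[1,\ell(k)]|=k-j$ for $k\in\mathcal K_j$. Under $\rho_j$, let the digits begin with $0^j1$, be independent and fair on $J_j$, and vanish elsewhere. Each $\rho_j$ has a density, and hence so does $\rho=\sum_{j\ge1}2^{-j}\rho_j$.

For $k\in\mathcal K_j$, use the $2^{k-j-1}$ boxes of $\mathcal D_{\ell(k)-1}$ charged by $\rho_j$. Then $1\le\theta\le2$ and $g\ge2^{k-j-1}\ge2^{3k/4-1}$. By (10), $n^4/L^3\to0$, $a=o(g)$ and $a^2/g\le2^{j+3}s_k$. Proposition 1 excludes strong consistency.

*Consistency on $\mathcal M_p$, $1\le p<2$.* Suppose that $\inf s_k=0$. Choose $k_1<k_2<\cdots$ with $\ell(k_j)$ strictly increasing, $u_{k_j}\ge1$ and $s_{k_j}\le2^{-j-3}$. For $k=k_j$ we have $M_k\ge2^{3k/2}$. Put
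$$y=M_k/2^k,\qquad H=u_k^2,\qquad w_j=2^{-k}H.$$
Then $H$ is a power of two and $w_j\le w_jy^{p-1}=s_k$. Inside $[0^{j+1}1]$, choose a box of volume $2H/M_k=2w_j/y\le2^{-j-2}$, and give $\rho$ the density $y/2$ there. This box has mass $w_j$ and contributes at most $s_k$ to the integral of the $p$-th power of the density. Spread the remaining mass uniformly on $[01]$. Then $\rho\in\mathcal M_p$.

At time $n(k_j)$, use the $H$ boxes of $\mathcal D_{\ell(k)-1}$ that make up the $j$-th box. We have $1/2\le\theta\le1$, $n^4/L^3\to0$, $g\ge u_k^2/4\to\infty$ and $a\le2u_k$. Thus $a^2/g\le16$, and Proposition 1 excludes consistency. Since strong consistency implies consistency, all the conditions are necessary. ■

**Proof of sufficiency.** We supplement $Z_n$ with the part of it that comes from cells containing exactly two observations:
$$W_n=\#\{\text{cells of type }(2,0)\text{ or }(0,2)\}-\#\{\text{cells of type }(1,1)\}.$$
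Let $V_n$ be the number of cells with at least two observations. A similar count is used to control fluctuations in [5].

Call $(k,\ell)$ *active* if $\ell>5k/4$ and $\ell=\ell_n$ for some $n\in I_k$. For an active pair, write $N=2^k$ and $m=2^\ell$. Let $\pi_j,\pi_j'$ be the probabilities of the cells of $\mathcal D_\ell$ under $\mu,\mu'$, and put $\gamma_j=N(\pi_j+\pi_j')$. Define
$$u=\frac{N^2}m,\qquad b=N^qm^{1-q},\qquad v=u+\sum_j\min(1,\gamma_j^2),\qquad\delta=\frac vb,\qquad s=\frac{u^2}b.$$
Note that
$$u\le v\le3N,\qquad s=2^{k-(3-q)(\ell-k)}\ge2^{\ell(k)-\ell}s_k.\tag{11}$$

At time $n\in I_k$, the test rejects $\mathcal H_0$ if
$$Z_n>n^{2/3},\qquad\text{or if $(k,\ell_n)$ is active and }\ W_n>\hat\eta_nu.$$
The factor $\hat\eta_n$ and its deterministic counterpart $\eta$ are chosen as follows.

- For $\mathcal M$ and for $p\ge2$, take $\hat\eta_n=\eta=\eta_k$, where $\eta_k\to0$ and $\eta_k^2s_k\to\infty$. Under the condition for strong consistency, arrange as in (7) that $\sum_k\exp(-c\eta_k^2s_k)<\infty$ for every $c>0$.
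- For $1\le p<2$, take $\hat\eta_n=((u+V_n)/b)^{1/4}$ and $\eta=\delta^{1/4}$.

This test is symmetric. Below, constants may depend on $\mu,\mu',p$ and the sequence $(m_n)$, but not on $n,k,\ell$.

*Step 1.* We claim that $\eta\to0$ as $k\to\infty$, uniformly over active pairs, and that for every $c>0$,
$$\Lambda_k(c)=\sum_{\ell:\,(k,\ell)\text{ active}}\exp(-c\eta^2u^2/v)$$
tends to zero under the condition for consistency, and is summable under the condition for strong consistency. Note that $u^2/v=s/\delta$.

For $\mathcal M$ we have $\delta\le3$. For the other classes, let $f$ be the sum of the two densities and $f_\ell$ its average on the cells of $\mathcal D_\ell$. If $p\ge2$, then $\delta\le1+\int f_\ell^2\le1+\int f^2$. In both cases (11) gives $\Lambda_k(c)\le2\exp(-c'\eta_k^2s_k)$ for large $k$, and the claim follows.

Let $1\le p<2$, and put $y=m/N>2^{k/4}$. Then
$$\delta=y^{p-2}+\int h_y(f_\ell),\qquad\text{where}\quad h_y(x)=y^p\min(1,x^2/y^2).$$
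The functions $f_\ell^p$ are uniformly integrable, and
$$h_y(x)\le x^p\mathbf 1_{[x>\sqrt y]}+x^py^{-(2-p)/2}.$$
Hence $\delta\le\delta_k$ for all active pairs, for some positive sequence $\delta_k\to0$. Thus $\eta\to0$, and by (11),
$$\Lambda_k(c)\le2\exp\left(-cs_k/\sqrt{\delta_k}\right)$$
for large $k$. This proves the claim, except for summability when $1<p<2$.

In that case $f^*=\sup_\ell f_\ell$ belongs to $L_p$, by Doob's inequality. Summing two geometric series gives $\sum_{i\ge1}h_{2^i}(x)\le Cx^p$. Therefore the numbers
$$\delta^*(i)=2^{i(p-2)}+\int h_{2^i}(f^*),\qquad i\ge1,$$
are summable, and $\delta\le\delta^*(\ell-k)$. Fix $i=\ell-k$. By (11), the values of $s$ at active pairs are distinct terms of a geometric progression of ratio 2, and all are at least $s_*=\inf s_k>0$. Since $\eta^2u^2/v=s/\sqrt\delta$ and $e^{-x}\le x^{-2}$,
$$\sum_k\Lambda_k(c)\le\frac1{c^2}\sum_{(k,\ell)\text{ active}}\frac{\delta}{s^2}\le\frac{4}{3c^2s_*^2}\sum_{i\ge1}\delta^*(i)<\infty.$$

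*Step 2.* We control $W_n$ and $\hat\eta_n$ on a whole block $I_k$. Let the observations of the two samples arrive at the jump times $(\sigma_i)$ and $(\sigma_i')$ of two independent unit rate Poisson processes, independent of the data. The counts in the cells of $\mathcal D_\ell$ are then independent Poisson processes. Define $W(t,t')$ and $V(t,t')$ from the first sample up to time $t$ and the second up to time $t'$. For $\ell_n=\ell$ we have $W_n=W(\sigma_n,\sigma_n')$ and $V_n=V(\sigma_n,\sigma_n')$. Moreover,
$$\overline W(t,t')=\mathbf EW(t,t')=\frac12\sum_j(t\pi_j-t'\pi_j')^2e^{-t\pi_j-t'\pi_j'}.\tag{12}$$

Let $\Omega_k$ be the event that $|\sigma_n-n|\le N^{2/3}$ and $|\sigma_n'-n|\le N^{2/3}$ for all $n\in I_k$. By Chernoff's bound, $\sum_k\mathbf P\{\Omega_k^c\}<\infty$. On $\Omega_k$, for large $k$, these times lie in $[N/2,3N]$, so that
$$V(N/2,N/2)\le V_n\le V(3N,3N).$$
Both bounds are sums of independent indicators, with means between $c(v-u)$ and $5v$. By Chernoff's bound, outside an event of probability $2e^{-cv}$, the ratio $(u+V_n)/v$ lies between two positive constants for all these $n$. (The lower bound is trivial if $u\ge v/2$.)

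For large $k$ we have $\eta u\le v$. Apply Lemma 2 and sum over the active $\ell$. We obtain constants $0<c_2\le1\le C_2$ such that, outside an event of probability at most $\mathbf P\{\Omega_k^c\}+C\Lambda_k(c)$, the event $\Omega_k$ holds and
$$c_2\eta\le\hat\eta_n\le C_2\eta,\qquad|W_n-\overline W(\sigma_n,\sigma_n')|\le c_2\eta u/2\tag{13}$$
for every $n\in I_k$ with $(k,\ell_n)$ active.

*Step 3.* Assume $\mathcal H_0$. By Lemma 1, the probabilities $\mathbf P\{Z_n>n^{2/3}\}$ are summable. On $\Omega_k$, for large $k$, (11) and (12) give
$$\overline W(\sigma_n,\sigma_n')\le2N^{-2/3}\sum_j(N\pi_j)^2e^{-N\pi_j}\le2N^{-2/3}v\le\sqrt v.$$
Since $\Lambda_k(1)\to0$, we have $\sqrt v=o(\eta u)$ uniformly over active pairs. Thus (13) implies $W_n\le\hat\eta_nu$ for large $k$.

Assume now that $\mu\ne\mu'$. By (1), there is a $\Delta>0$ with $\Delta_n\ge2\Delta$ for large $n$. If $(k,\ell_n)$ is not active, then $m_n\le n^{5/4}$, and Lemma 1(c) gives $\mathbf EZ_n\ge cn^{3/4}$. If it is active and the cells with $\gamma_j>1$ contribute at least $\Delta$ to $\Delta_n$, then $\mathbf EZ_n\ge cn$, because there are at most $2N$ such cells. By Lemma 1(a), the probabilities $\mathbf P\{Z_n\le n^{2/3}\}$ are summable over these two kinds of $n$.

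For the remaining $n$, on $\Omega_k$ and for large $k$,
$$\sum_{j:\,\gamma_j\le1}|\sigma_n\pi_j-\sigma_n'\pi_j'|\ge n\Delta-2N^{2/3}\ge N\Delta/2.$$
By (12) and the Cauchy–Schwarz inequality, $\overline W(\sigma_n,\sigma_n')\ge e^{-3}\Delta^2u/8$. Since $\eta\to0$, (13) implies $W_n>\hat\eta_nu$ for large $k$.

Under either hypothesis, the probability of at least one error in $I_k$ is therefore at most $C\Lambda_k(c)$ plus a summable term. Step 1 and the Borel–Cantelli lemma complete the proof. ■

For regular sequences, the conditions take a simpler form.

**Corollary 1** *Consider dyadic partitions of $Q$ with $m_n\to\infty$, and let $\nu_n=n^{3/2}/\sqrt{\ln\ln n}$. A strongly consistent symmetric test*

*(a) exists on $\mathcal M$ if $m_n=o(\nu_n)$, and does not exist if $\liminf m_n/\nu_n>0$;*

*(b) exists on $\mathcal M_1$ if $m_n=O(\nu_n)$, and does not exist if $m_n/\nu_n\to\infty$;*

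*(c) exists on $\mathcal M_p$, $1<p<2$, if and only if $m_n=O(n^{(4-p)/(3-p)})$;*

*(d) exists on $\mathcal M_p$, $p\ge2$, if $m_n=o(n^2/\ln\ln n)$, and does not exist if $\liminf m_n(\ln\ln n)/n^2>0$.*

**Proof.** Part (c) restates $\inf s_k>0$. For the other parts, compare $s_k$ with $\ln k$, using $\ln\ln n\sim\ln k$ for $n\in I_k$. ■

**Remark 2.** If $m_n\asymp n^{3/2}/\sqrt{\ln n}$, a distribution-free strongly consistent symmetric test exists for dyadic partitions, but not for the partitions of Theorem 1(ii). So the number of cells alone does not settle the question for a particular sequence of partitions. We have not determined the exact condition for regular grids that are not nested. ■

It remains to prove the two lemmas. In both, $\pi_j$ and $\pi_j'$ are the probabilities under $\mu$ and $\mu'$ of the cells of an arbitrary finite partition.

**Lemma 1** *(a) For $x>0$, each of $\mathbf P\{Z_n-\mathbf EZ_n\ge x\}$ and $\mathbf P\{Z_n-\mathbf EZ_n\le-x\}$ is at most $\exp(-x^2/(16n))$.*

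*(b) Under $\mathcal H_0$, $\mathbf EZ_n\le4\sqrt n$.*

*(c) For every set $J$ of cells,*
$$\mathbf EZ_n\ge\frac{n^2\left(\sum_{j\in J}|\pi_j-\pi_j'|\right)^2}{2(|J|+2n)}-4\sqrt n.$$

**Proof.** Since $|\alpha(r+1)-\alpha(r)|\le1$, adding an observation changes the statistic by at most 2, and moving one changes it by at most 4. McDiarmid's inequality [8] gives (a). Also, replacing the two sample sizes by independent Poisson$(n)$ variables changes the mean by at most $4\sqrt n$.

In the Poisson model, the total count of cell $j$ has mean $\zeta=n(\pi_j+\pi_j')$. Given that this count is $r$, the absolute difference of the two counts is distributed as $|S_r|$, where $S_r$ is a sum of $r$ independent signs of mean $\beta=|\pi_j-\pi_j'|/(\pi_j+\pi_j')$. Under $\mathcal H_0$ we have $\beta=0$, which proves (b).

For $r\ge1$ and $\beta\ge0$, the differences $\mathbf P\{S_r=i\}-\mathbf P\{S_r=-i\}$, $i>0$, are nonnegative. Hence $\mathbf E\,\mathrm{sign}(S_r)\ge\mathbf ES_r/r=\beta$. So, for $r\ge2$,
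$$\frac{\mathrm d}{\mathrm d\beta}\mathbf E|S_r|=r\,\mathbf E\,\mathrm{sign}(S_{r-1})\ge r\beta,$$
and $\mathbf E|S_r|-\alpha(r)\ge r\beta^2/2$. For $r\le1$ this difference vanishes. The mean contribution of cell $j$ is thus at least
$$\frac{\beta^2}2\zeta(1-e^{-\zeta})\ge\frac{n^2(\pi_j-\pi_j')^2}{2(1+\zeta)}.$$
The Cauchy–Schwarz inequality gives (c). ■

**Lemma 2** *Let $W$, $\overline W$ and $V$ be the Poissonized quantities of Step 2, and let $v\ge\sum_j\min\{1,N^2(\pi_j+\pi_j')^2\}$. Then, for $0\le x\le v$,*
$$\mathbf P\Big\{\sup_{t,t'\le3N}|W(t,t')-\overline W(t,t')|>x\Big\}\le8\exp\left(-\frac{x^2}{11520\,v}\right).$$

**Proof.** Write $W=\sum_jW^{(j)}$, where the processes $W^{(j)}$ of the different cells are independent. Let $\|\cdot\|$ be the supremum norm on $[0,3N]^2$. By symmetrization ([7], Lemma 6.3), for $z>0$ and independent fair signs $\xi_j$,
$$\mathbf E\exp\left(z\|W-\overline W\|\right)\le\mathbf E\exp\Big(2z\Big\|\sum_j\xi_jW^{(j)}\Big\|\Big).$$

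Condition on the counting processes. The indicator that cell $j$ has a given type $\tau$, $|\tau|=2$, is a signed sum of four indicators that its counts are at least $(i,i')$, with $i+i'\ge2$. So $\sum_j\xi_jW^{(j)}$ is a signed sum of twelve processes of the form
$$S(t,t')=\sum_j\xi_j\mathbf 1_{[t_j\le t]}\mathbf 1_{[t_j'\le t']},$$
where the $t_j,t_j'$ are now fixed. Each has at most $V^*=V(3N,3N)$ terms that do not vanish on $[0,3N]^2$.

Lévy's inequality for symmetric sums in a normed space ([7], Proposition 2.3), applied first in $t$ and then in $t'$, gives $\mathbf P\{\|S\|>y\}\le4\mathbf P\{|S(3N,3N)|>y\}$. Thus the conditional mean of $e^{z\|S\|}$ is at most $8e^{z^2V^*/2}$. By convexity,
$$\mathbf E\exp\left(z\|W-\overline W\|\right)\le8\,\mathbf E\exp(288z^2V^*).$$
Finally, $V^*$ is a sum of independent indicators with mean at most $5v$. If $288z^2\le1$, the right-hand side is therefore at most $8\exp(2880z^2v)$. Markov's inequality with $z=x/(5760v)$ gives the result. ■
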